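# Pooling the States of a Markov Chain Without Selecting a Partition

Claude

*Autonomous unpublished manuscript*

**Abstract:** A partition Markov model pools states that share a transition law, and the partition is usually selected by a penalized criterion such as the efficient determination criterion (EDC). We show how to pool states without selecting a partition or a penalty. Fix an alphabet of $m$ letters, and measure error by the relative entropy accumulated over $n$ transitions. The benchmark is an oracle that knows all the transition laws and their multiplicities, but not their assignment to the states, and that is optimal on average over the assignments. For each order, we construct one estimator whose error exceeds the oracle's by $O(n^{(m-1)/(m+1)})$ on every chain, and by $O(K\ln n)$ on every chain with $K$ parts. The constants depend only on $m$, and no mixing is assumed. In the worst case over the order, the first rate is optimal up to a constant factor. For fixed $m$, a randomized polynomial-time estimator attains both bounds up to a power of $\ln n$. In contrast, when the number $M$ of states is large and $n\ge M$, the EDC plug-in estimator, with any penalty, has excess error at least proportional to $M$ on some chain with at most two parts.

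**Keywords:** partition Markov models; efficient determination criterion; empirical Bayes; universal coding

## 1. Introduction

This article returns to the purpose for which partition Markov models were proposed [1]: to estimate transition probabilities more accurately by pooling states. García, González-López and Gomez Sanchez [2] decide which states to pool by means of the EDC. On their DNA sequences, four choices of penalty give between 2 and 14 parts. Consistency does not tell us which fit estimates the probabilities best, or how far any of them is from the best possible. We answer the underlying question of how well states can be pooled when nothing is known about the parts.

Let $\Delta$ be an alphabet with $m\ge2$ letters, and let $\Sigma$ be the set of probability laws on $\Delta$. A chain of order $o$ has state space $\Omega=\Delta^o$, of size $M=m^o$, and its state at time $t$ is $S_t=X_{t-o}^{t-1}$. Unless stated otherwise, $S_1$ is fixed and arbitrary. The laws $P(\cdot|s)\in\Sigma$ are the *rows* of the kernel $P$. States with equal rows form the *parts* of the minimal partition.

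Write $N_n(s,a)$ for the number of $t\le n$ with $S_t=s$ and $X_t=a$, and put $N_n(s)=\sum_aN_n(s,a)$. The likelihood is
$$P(x_1^n)=\prod_{s,a}P(a|s)^{N_n(s,a)}.$$
For a partition $\mathcal P$, sum the counts over each part $\Gamma$. The criterion of [2] is
$$\mathrm{EDC}(\mathcal P)=\ell_n(\mathcal P)-\gamma\Big(\frac{(m-1)|\mathcal P|}{\alpha}\Big)w_n,\qquad \ell_n(\mathcal P)=\sum_{\Gamma,a}N_n(\Gamma,a)\ln\frac{N_n(\Gamma,a)}{N_n(\Gamma)},\tag{1}$$
where $\alpha,w_n>0$ and $\gamma$ is strictly increasing. The quantity $\delta_{\mathcal P}(i,j)$ of [2] is the loss in $\ell_n$ caused by joining two parts, divided by the saving in penalty.

We denote relative entropy by $D$ and Hellinger distance by $H(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $H^2\le D$. Throughout, $n\ge2$. The positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $m$.

**Definition 1.** An *estimator* gives, at each time $t$, an estimate $\hat q_t\in\Sigma$ of $P(\cdot|S_t)$ based on the past. We identify it with the law $\hat Q(x_1^n)=\prod_t\hat q_t(x_t)$. Its *risk* is
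$$R_n(\hat Q,P)=\sum_{t=1}^n\mathbb E_P\,D\big(P(\cdot|S_t)\,\|\,\hat q_t\big)=\mathbb E_P\ln\frac{P(X_1^n)}{\hat Q(X_1^n)}.\tag{2}$$
For a randomized estimator, we also average over its internal randomness.

The risk is also the redundancy of the associated code. We compare it with the risk of someone who already knows the number of parts, their sizes and their laws.

**Definition 2.** A *list* is an element $\mathbf p=(p_1,\dots,p_M)$ of $\Sigma^M$. Each bijection $\sigma:\Omega\to\{1,\dots,M\}$ gives a kernel $P_\sigma(\cdot|s)=p_{\sigma(s)}$. The *oracle* is the estimator $Q_{\mathbf p}=\frac1{M!}\sum_\sigma P_\sigma$, an average of laws on samples. The *regret* of $\hat Q$ is
$$\mathrm{Reg}_n(\hat Q,\mathbf p)=\frac1{M!}\sum_\sigma\big[R_n(\hat Q,P_\sigma)-R_n(Q_{\mathbf p},P_\sigma)\big]=D(Q_{\mathbf p}\,\|\,\hat Q),\tag{3}$$
where the last term compares laws on $\Delta^n$.

By (3), no estimator has smaller average risk than the oracle, even if it is designed for $\mathbf p$.

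**Definition 3.** Let $\mathcal N(\mathbf p,r)$ be the least number of Hellinger balls of radius $r$ that cover the rows of $\mathbf p$. Set
$$\mathcal E_n(\mathbf p)=\min_{J\in\{0,1,\dots\}}\Big\{n4^{-J}+\sum_{j=0}^J\mathcal N(\mathbf p,2^{-j})\Big\}.$$

If $\mathcal N(\mathbf p,r)\le A_0r^{-\rho}$ for $r\le1$, with $\rho>0$, then $\mathcal E_n(\mathbf p)=O(n^{\rho/(\rho+2)})$, with a constant depending on $A_0$ and $\rho$. This always applies with $\rho=m-1$. If there are $K$ distinct rows, we may instead take $J=\lceil\log_4n\rceil$. Hence
$$\mathcal E_n(\mathbf p)\le C\min\{n^\beta,\;K\ln n\},\qquad \beta=\frac{m-1}{m+1}.\tag{4}$$
Our main result is that one estimator has regret at most $C\mathcal E_n(\mathbf p)$ for all lists, and that for large $n$,
$$c\,n^{\beta}\le\sup_o\ \inf_{\hat Q}\ \sup_{\mathbf p}\ \mathrm{Reg}_n(\hat Q,\mathbf p)\le C\,n^{\beta}.\tag{5}$$
The price of not knowing the list is therefore of order $n^{1/3}$ for binary chains and $n^{3/5}$ for DNA, however long the memory is allowed to be.

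The guarantees in [1–3] concern recovery of the partition of a fixed chain as $n\to\infty$. Bayesian pooling of states appears in [4,5]. Context weighting over arbitrary splittings [6] competes with all partitions, at a computational cost exponential in $M$. Minimax prediction of Markov chains without mixing assumptions is studied in [7].

The oracle of Definition 2 comes from compound decision theory [8,9]. Its counterpart for independent samples from a large alphabet is the subject of [10,11], and the redundancy of patterns of such samples is $n^{1/3}$ up to logarithmic factors [12]. These are the closest results known to us. In a Markov chain, the number of observations at each state depends on all the rows and on the observations themselves. We handle this with an inequality valid for every individual sample, and (5) has no logarithmic gap. Without a computational constraint, the bound $K\ln n$ alone follows from standard two-part coding. The new points are the order-free sharp rate, adaptation in polynomial time, and the separation from partition selection.

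Section 2 proves the upper bound, the lower bound and the polynomial-time version. Section 3 applies the same benchmark to the EDC. Section 4 gives the conclusions.

## 2. Pooling Without a Partition

We first round a multiset to a member of a small family while moving each of its points very little. Transport along dyadic cubes is a familiar device in quantization [13]. We need a bound for every point separately, because a single row may account for most of the sample.

A *cube of height $j$* in $\{1,\dots,2^h\}^m$ is a product of intervals of the form $\{k2^j+1,\dots,(k+1)2^j\}$. These cubes form a tree whose leaves are the points.

**Proposition 1.** *Let $z_1,\dots,z_M\in\{1,\dots,2^h\}^m$, and let $T$ be the tree of cubes containing at least one of them. There is a family $\mathcal F(T)$ of at most $e^{C|T|}$ multisets of leaves of $T$, depending only on $T$ and $M$, and there are random leaves $Z_1,\dots,Z_M$ forming a member of $\mathcal F(T)$, such that*
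$$\mathbb E\|Z_i-z_i\|_\infty^3\le1/3\quad\text{for every }i.$$

**Proof.** Put $\epsilon_j=4^{-m}32^{-j}$ and process the heights $j=h,\dots,1$ in turn. Consider a cube $v$ of height $j$ that has $k_v\ge2$ children in $T$ and currently holds $M_v>0$ points. Let $g=\lceil\epsilon_jM_v\rceil$ and choose a fullest child. Round the number of points in each other child up to a multiple of $g$. Take the required points uniformly at random from the fullest child, and place each at any leaf of $T$ in the receiving child.

At most $2^m\epsilon_jM_v$ points are required, and the fullest child holds at least $2^{-m}M_v$. So each point moves at height $j$ with probability at most $32^{-j}$. If its first move is at height $j$, it never leaves its original cube of that height. Therefore
$$\mathbb E\|Z_i-z_i\|_\infty^3\le\sum_{j\ge1}8^j32^{-j}=1/3.$$

Let $\mathcal F(T)$ consist of all outcomes obtainable from configurations with tree $T$. Given $M_v$, the new counts in the children of $v$ are determined by the chosen child and by $k_v-1$ integers in $[0,1/\epsilon_j]$. This gives at most $e^{Cj(k_v-1)}$ possibilities, and later moves do not alter these counts. If $T$ has $t_j$ cubes of height $j$, then
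$$\ln|\mathcal F(T)|\le C\sum_{j=1}^hj(t_{j-1}-t_j)\le C|T|.\qquad\square$$

We identify a point $z$ with the law $a\mapsto z_a^2/\|z\|_2^2$. Members of $\mathcal F(T)$ then become lists, up to an ordering that does not affect the oracle.

**Proposition 2.** *Suppose $Q_{\mathbf p}(x_1^n)>0$, and let $J\ge0$ be an integer. There are a tree $T$ with at most $C\mathcal N(\mathbf p,2^{-J})$ leaves and $|T|\le C\sum_{j=0}^J\mathcal N(\mathbf p,2^{-j})$, and a list $\mathbf p'\in\mathcal F(T)$, such that*
$$Q_{\mathbf p}(x_1^n)\le e^{Cn4^{-J}}Q_{\mathbf p'}(x_1^n).$$

**Proof.** Give $\sigma$ the posterior law, proportional to $P_\sigma(x_1^n)$. Let $n_{ia}$ be the posterior mean of $N_n(\sigma^{-1}(i),a)$, and put $n_i=\sum_an_{ia}$. Then $\sum_in_i=n$, and $n_{ia}=0$ whenever $p_i(a)=0$. For any list $\mathbf p'$ with positive entries, Jensen's inequality gives, as in the EM algorithm [14],
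$$\ln\frac{Q_{\mathbf p}(x_1^n)}{Q_{\mathbf p'}(x_1^n)}\le\sum_{i,a}n_{ia}\ln\frac{p_i(a)}{p'_i(a)}.\tag{6}$$
Terms with zero coefficient are read as zero.

Set $y_{ia}=2^J\sqrt{p_i(a)}$ and $b_{ia}=4^Jn_{ia}/n_i$, with $b_{ia}=0$ if $n_i=0$. We round each coordinate in the direction favoured by the data, and always upward near zero:
$$z_{ia}=\begin{cases}\lceil y_{ia}\rceil+1,&\text{if } b_{ia}\ge y_{ia}^2\text{ or }y_{ia}<2,\\ \lfloor y_{ia}\rfloor-1,&\text{otherwise.}\end{cases}$$
Then $z_i\in\{1,\dots,2^{J+1}\}^m$ and $|z_{ia}-y_{ia}|\le2$. For $j\le J$, the rows in one Hellinger ball of radius $2^{-j}$ give points in at most $C$ cubes of height $J-j$. So the tree $T$ of the $z_i$ has the stated size.

Let $\mathbf p'$ be the random list given by the $Z_i$ of Proposition 1. Using $\sum_ay_{ia}^2=4^J$ and $\ln x\le x-1$ for the normalizing factor, we bound the right side of (6) by
$$4^{-J}\sum_in_i\sum_a\Big[Z_{ia}^2-y_{ia}^2-2b_{ia}\ln\frac{Z_{ia}}{y_{ia}}\Big].\tag{7}$$
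It suffices to show that each bracket has expectation at most $C$, since some realization of $\mathbf p'$ then satisfies the claim.

Drop the indices and put $\xi=Z-z$. As $\xi$ is an integer, $\mathbb E|\xi|\le\mathbb E\xi^2\le\mathbb E|\xi|^3\le1/3$. Also $z/Z\le1+|\xi|$, because $Z\ge1$. If $y>0$ was rounded upward, then
$$\mathbb E\ln Z\ge\ln z-\mathbb E\frac{|\xi|}{Z}\ge\ln z-\frac1z\ge\ln(z-1)\ge\ln y.$$
If it was rounded downward, then $\mathbb E\ln Z\le\ln\mathbb EZ\le\ln(z+1)\le\ln y$.

For $y<2$, including $y=0$, the expected bracket is thus at most $\mathbb EZ^2\le C$. For $y\ge2$, we have shown that $(b-y^2)\,\mathbb E\ln(Z/y)\ge0$, so we may replace $b$ by $y^2$. Finally,
$$Z^2-y^2-2y^2\ln\frac Zy\le(Z-y)^2\,\frac{Z+2y}{Z}\le(Z-y)^2\,(3+2|Z-y|),\tag{8}$$
and the last expression has bounded expectation. $\square$

**Theorem 1.** *For every order $o$ there is an estimator $Q^*$, not depending on $n$, such that for every list, every initial state and every sample,*
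$$Q_{\mathbf p}(x_1^n)\le e^{C\mathcal E_n(\mathbf p)}\,Q^*(x_1^n).$$

**Proof.** Describe a tree by recording, in depth-first order, which children of each cube are present. This is a prefix code, so $\sum_T2^{-2^m|T|}\le1$, where the sum runs over trees of all heights. By Proposition 1, there is a probability $\omega$ on the pairs $(T,\mathbf p')$ with $\mathbf p'\in\mathcal F(T)$ such that $\omega(T,\mathbf p')\ge e^{-C|T|}$. Define
$$Q^*=\sum_{T,\mathbf p'}\omega(T,\mathbf p')\,Q_{\mathbf p'}.$$
Now apply Proposition 2 with the $J$ that attains $\mathcal E_n(\mathbf p)$. $\square$

Thus $Q^*$ estimates each row by its posterior mean under one fixed prior. For a probability $G$ on $\Sigma$, we write
$$Q_G(x_1^n)=\prod_s\int\prod_ap(a)^{N_n(s,a)}\,G(dp)$$
for the law of the sample when the rows are drawn independently from $G$.

**Corollary 1.** *The estimator $Q^*$ has the following properties.*

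i. *For every $\mathbf p$ and every $\sigma$, $R_n(Q^*,P_\sigma)\le R_n(Q_{\mathbf p},P_\sigma)+C\mathcal E_n(\mathbf p)$.*

ii. *For every $\mathbf p$, every estimator $\hat Q$ and every $z>0$, all but a fraction $e^{-z}$ of the bijections $\sigma$ satisfy*
$$R_n(Q^*,P_\sigma)\le R_n(\hat Q,P_\sigma)+C\mathcal E_n(\mathbf p)+z.$$

iii. *If $\hat Q$ is the Bayes mixture for any prior under which the rows are exchangeable, then $\hat Q(x_1^n)\le e^{Cn^\beta}Q^*(x_1^n)$ for every sample.*

iv. *For every sample and every partition $\mathcal P$ of its $M_n$ visited states,*
$$\ln Q^*(x_1^n)\ge\ell_n(\mathcal P)-\sum_{\Gamma\in\mathcal P}|\Gamma|\ln\frac{M_n}{|\Gamma|}-C|\mathcal P|\ln n.$$

**Proof.** Item i follows from (2) and Theorem 1.

For ii we use the argument of [15]. Let $E$ be the set of $\sigma$ with $R_n(Q_{\mathbf p},P_\sigma)-R_n(\hat Q,P_\sigma)>z$. If $E$ is nonempty, let $Q_E$ be the average of $P_\sigma$ over $E$. Then
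$$z<\mathbb E_{Q_E}\ln\frac{\hat Q}{Q_{\mathbf p}}\le\mathbb E_{Q_E}\ln\frac{Q_E}{Q_{\mathbf p}}\le\ln\frac{M!}{|E|}.$$
Outside $E$, apply i.

For iii, an exchangeable mixture is an average of oracles, so (4) applies.

For iv, let $G$ give mass $|\Gamma|/M_n$ to the pooled empirical law of each part $\Gamma$. Then $\ln Q_G(x_1^n)$ is at least the sum of the first two terms on the right. Moreover, $Q_G$ is an average of oracles with at most $|\mathcal P|$ distinct rows. $\square$

For stationary chains, the cumulative bound yields a bound at a single time, by the averaging device used in [7].

**Corollary 2.** *Start each $P_\sigma$ from one of its stationary laws. Let $r_t(\hat Q)$ be the $t$-th term of (2), averaged over $\sigma$, and let $r_t^*$ be its minimum over all estimators. For $1\le k<n$ there is an estimator $\hat Q$, not depending on $\mathbf p$, with*
$$r_n(\hat Q)\le r^*_{n-k}+\frac{C\mathcal E_n(\mathbf p)+\ln M}{k}.$$

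**Proof.** Take $\sigma$ uniform. Let $\bar\pi$ be the law of $S_1$, and let $\bar Q$ be the law of the sample given $S_1$. Then $\bar Q$ attains every $r_t^*$, and $\bar Q\le Q_{\mathbf p}/\bar\pi(S_1)$. Hence
$$\sum_{t\le n}\big(r_t(Q^*)-r_t^*\big)=\mathbb E\ln\frac{\bar Q}{Q^*}\le C\mathcal E_n(\mathbf p)+\ln M,$$
and all the terms are nonnegative.

For each $t\in(n-k,n]$, apply the $t$-th estimate of $Q^*$ to the last $t-1$ observed transitions. By stationarity, its risk at time $n$ is $r_t(Q^*)$. Average these $k$ estimates and use convexity of $D$. The claim follows because $r_t^*$ is nonincreasing, again by stationarity. $\square$

For the lower bound, we must show that a chain with random rows visits a positive fraction of its states often. Put
$$\theta=\frac1{100m},\qquad \epsilon_0=1-m^{-\theta/2},\qquad \kappa=m^{\theta/2-1},\qquad \tau=\lfloor M^\theta\rfloor.$$

**Definition 4.** A probability $\mu$ on $\Sigma$ is *centred* if its mean is the uniform law and every $p$ in its support satisfies $|mp(a)-1|\le\epsilon_0$ for all $a$.

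All such probabilities $p(a)$ are at most $\kappa$. We write $P^t(s,s')$ for the $t$-step transition probabilities between states. Generating the paths together with the environment, as we do next, is a standard method for random chains; see [16].

**Proposition 3.** *Draw the rows of $P$ independently from a centred $\mu$, and let $\pi$ be the stationary law. For $o$ sufficiently large in terms of $m$:*

i. *$|P^t(s,s')/\pi(s')-1|\le2^{-t/\tau}$ for all $s,s'$ and all $t\ge\tau$.*

ii. *With probability at least $3/4$, $\sum_s\pi(s)^2\le C/M$. In that case the set $\Omega^+=\{s:\pi(s)\ge1/(100M)\}$ has at least $c_1M$ elements, where $c_1>0$ depends only on $m$.*

**Proof.** We have $P^o(s,s')\ge M^{-1-\theta/2}$ for all $s,s'$, and hence $\pi(s')\ge M^{-2}$. Doeblin's coupling bounds the expression in i by $M^2\exp(-M^{-\theta/2}\lfloor t/o\rfloor)$. This proves i.

For ii, run two chains for $\tau$ steps from independent uniform states, independently given $P$. By i, $\mathbb E\sum_s\pi(s)^2$ is at most four times the probability that their final states agree.

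Generate the first path and then the second, letter by letter, including their initial states and averaging over $P$. Each letter has conditional probability at most $\kappa$. The probability is exactly $1/m$ if the letter is emitted from a state not used before.

Let $U$ be the first path, ending in $z'y$. Let $U'$ be the second path without its last $o$ letters, ending in $z$. Here $y,z,z'$ have length $o$. To end in $y$, the second path must pass through the states $s_i=z_{i+1}^oy_1^i$, $0\le i<o$. If $I$ of these have been used before, the conditional probability of doing so is at most $M^{-1}(m\kappa)^I$.

Let $k=\lfloor o/3\rfloor$, and let $E$ be the event that some word of length $k$ occurs at two different places in $U,U'$. For two given places, each letter of the later occurrence is determined by earlier letters. Thus $\Pr(E)\le9\tau^2\kappa^k$. Outside $E$ we have two facts.

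- No two $s_i$ coincide. An equality $s_i=s_{i'}$ with $i'<i$ gives repeated words of lengths $o-i$, $i-i'$ and $i'$, and one of these lengths is at least $k$.
- If $s_i$ occurs in $U$ or $U'$, other than as $s_0$ at the end of $U'$, then $z_{i+1}^o=(z')_{i+1}^o$. Indeed, one of the two pieces of $s_i$ has length at least $k$, so it must sit at its original place. This is impossible for the piece $z_{i+1}^o$, which ends $U'$. For the piece $y_1^i$ it gives the stated equality.

So, outside $E$, $I$ is at most the length of the longest common suffix of $z$ and $z'$. That length is at least $r$ with probability at most $\kappa^r$. Consequently,
$$\mathbb E(m\kappa)^I\le\sum_{r\ge0}(m\kappa^2)^r+9M^{\theta/2}\tau^2\kappa^k\le C.$$
Markov's inequality gives the first claim in ii. The second follows from $\pi(\Omega^+)\ge0.99$ and the Cauchy–Schwarz inequality. $\square$

We call a kernel *spread* if it satisfies the bound in ii.

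**Theorem 2.** *Let $\mu$ be centred, and suppose that every Hellinger ball of radius $r$ has $\mu$-measure at most $A_0r^\rho$, where $0<\rho\le m-1$. There are $c\in(0,1/e)$ and $M_0$, depending only on $m,A_0,\rho$, with the following property. If $M_0\le M\le cn^{\rho/(\rho+2)}$, every estimator satisfies*
$$\mathbb E_{\mathbf p\sim\mu^M}\,\mathrm{Reg}_n(\hat Q,\mathbf p)\ge cM\ln\frac{n^{\rho/(\rho+2)}}{M}.$$

**Proof.** Constants here may depend on $A_0$ and $\rho$. By conditioning on its internal randomness, we may take $\hat Q$ nonrandomized.

Fix a spread kernel and $s\in\Omega^+$. By Proposition 3-i, the number of visits to $s$ during $(\tau,n]$ has mean at least $n\pi(s)/4$. The covariance of the visit indicators at times $t\le t'$ is at most $4\pi(s)2^{-(t'-t)/\tau}$, so the variance is at most $Cn\tau\pi(s)$. Put $k=\lfloor n/(800M)\rfloor$. Since $n\ge M^{1+2/m}$, Chebyshev's inequality gives, for large $M$,
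$$\Pr(N_n(s)<k)\le C\tau M/n\le1/20.$$

Given the kernel, the successive letters emitted from $s$ are independent with law $P(\cdot|s)$. Let $\tilde p_s$ be the empirical law of the first $k$ of them. Then $\mathbb EH^2(\tilde p_s,P(\cdot|s))\le m/k$. Put $r^2=20m/k$. With probability at least $0.9$, both $N_n(s)\ge k$ and $H(\tilde p_s,P(\cdot|s))\le r$. By Markov's inequality, with probability at least $0.8$ this holds for at least half the states in $\Omega^+$.

Let $\mathcal U$ be the union of the balls of radius $r$ around the $\tilde p_s$ with $N_n(s)\ge k$. It is determined by the sample, and
$$\mu(\mathcal U)\le\phi:=A_0Mr^\rho\le C\big(M/n^{\rho/(\rho+2)}\big)^{(\rho+2)/2}.$$
For small $c$ we have $\phi<1$. Let $E$ be the event that at least $c_1M/2$ entries of $\mathbf p$ lie in $\mathcal U$. If $\mathbf p\sim\mu^M$ and the sample has law $Q_{\mathbf p}$, then $\Pr(E)\ge\frac34\cdot0.8>\frac12$. If instead the sample has law $\hat Q$, independently of $\mathbf p$, then $\Pr(E)\le2^M\phi^{c_1M/2}$.

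By (3), the average regret is the relative entropy between these two joint laws. By data processing, it is at least
$$\tfrac14c_1M\ln(1/\phi)-\tfrac12M\ln2-\ln2.$$
This gives the claim when $c$ is small enough. $\square$

**Corollary 3.** *For $n$ sufficiently large, (5) holds. The other bounds following Definition 3 are also sharp:*

i. *For each $\rho\in(0,m-1]$, there is a subset of $\Sigma$ with covering numbers $O(r^{-\rho})$ such that, for rows restricted to it, the middle term of (5) has order $n^{\rho/(\rho+2)}$. Here constants may depend on $\rho$.*

ii. *For lists with at most $K$ distinct rows, where $K_0(m)\le K\le n^{\beta/2}$, it has order $K\ln n$.*

**Proof.** The upper bounds follow from Corollary 1-i. Take the product of $m-1$ symmetric self-similar Cantor measures of dimension $\rho/(m-1)$, or of uniform measures when $\rho=m-1$. Place a small affine copy around the uniform law. This measure satisfies the hypotheses of Theorem 2, and its support has the required covering numbers. For i and (5), take the largest $M=m^o$ not exceeding $cn^{\rho/(\rho+2)}$. For ii, take $\rho=m-1$ and the largest $M=m^o\le K$. $\square$

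The estimator $Q^*$ involves sums over permutations. We now replace them by integrals of log-concave functions. The construction draws on universal portfolios, their volume analysis and their computation [17–19]. Its adaptivity comes from the small approximate rank of the likelihoods, a phenomenon related to the self-regularization of mixture likelihoods [20]. We use two published tools.

- *Method of types* [21, Chapter 11]. For $N$ independent draws from a law $p$ on $k$ points, the empirical law $\hat p$ satisfies $\Pr(ND(\hat p\|p)>z)\le(N+1)^ke^{-z}$. If $p$ is itself a possible empirical law, then $\Pr(\hat p=p)\ge(N+1)^{-k}$.
- *Log-concave integration* [22]. Suppose a convex body is given by a membership oracle and by concentric inner and outer balls. A positive log-concave function on it can be integrated to relative error $\epsilon$, with failure probability $\epsilon'$, by a randomized algorithm. The number of operations is polynomial in the dimension, the ratio of the radii, the oscillation of the logarithm of the function, $1/\epsilon$ and $\ln(1/\epsilon')$.

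**Theorem 3.** *Fix $m$. Given $n$ and $o$, there is a randomized estimator $\hat Q$, using a number of arithmetic operations polynomial in $n$ and $o$, such that for every $\mathbf p$, every $\sigma$ and every initial state,*
$$R_n(\hat Q,P_\sigma)\le R_n(Q_{\mathbf p},P_\sigma)+C(\ln n)^{2m+2}\,\mathcal E_n(\mathbf p).$$

**Proof.** We may assume that $n$ is large in terms of $m$. Let $J$ attain $\mathcal E_n(\mathbf p)$. It is used only in the analysis.

*Step 1: reduction to a convex family.* Let $\mathbf p'$ be given by Proposition 2. It has $K'\le C\mathcal N(\mathbf p,2^{-J})$ distinct rows. For a fixed sample and uniform $\sigma$, the rows assigned to the visited states are uniformly arranged given their empirical law. At most $n$ states are visited, so the method of types gives $Q_{\mathbf p'}(x_1^n)\le(n+1)^{K'}\sup_GQ_G(x_1^n)$.

Let $\mathcal G$ be the set of laws whose entries are positive multiples of $1/(n+m)$, and put $B=|\mathcal G|\le(n+1)^m$. For each $p\in\Sigma$, some $q\in\mathcal G$ satisfies $q\ge np/(n+m)$. Put
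$$W=\Big\{u\in\mathbb R^{\mathcal G}:\ \sum_qu_q=1,\ u_q\ge\frac1{nB}\Big\}.$$
Moving $G$ to $\mathcal G$ costs a factor of at most $e^m$ in likelihood. Mixing in the uniform measure with weight $1/n$ costs a factor of at most 4. Thus
$$\ln Q_{\mathbf p}(x_1^n)\le\max_{u\in W}\ln Q_u(x_1^n)+C\mathcal E_n(\mathbf p)\ln n.\tag{9}$$

*Step 2: the ideal estimator.* For a count vector $\mathbf k$ with total $|\mathbf k|\le n$, define two vectors in $\mathbb R^{\mathcal G}$:
$$L_{\mathbf k}(q)=\prod_aq(a)^{k_a},\qquad A_{\mathbf k}(q)=\exp\big(-|\mathbf k|\,D(\mathbf k/|\mathbf k|\,\|\,q)\big),$$
with $A_0=\mathbf 1$. They are proportional to each other. The entries of $A_{\mathbf k}$ are at most 1, and $\langle A_{\mathbf k},u\rangle\ge e^{-m}/(nB)$ on $W$. For a vector $v$ with sum 1, put
$$F_t(v)=\prod_s\langle L_{N_t(s,\cdot)},v\rangle.$$
Unvisited states contribute 1, and $F_n(u)=Q_u(x_1^n)$ on $W$.

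Let $\eta=n^{-10m}$. We maintain a subspace $V$, initially spanned by $\mathbf 1$. At time $t$, *examine* the $m$ count vectors $\mathbf k=N_{t-1}(S_t,\cdot)+e_a$ in turn, where $e_a$ is the unit vector of the letter $a$. Adjoin $A_{\mathbf k}$ to $V$ whenever its Euclidean distance from $V$ exceeds $\eta$. Call the resulting space $V_t$.

Let $W_V$ be the orthogonal projection of $W$ onto $V$. It is a convex body of dimension $\dim V-1$, and its points have sum 1. Suppose that $v$ is the projection of $u\in W$ and that $\mathbf k$ has been examined. Then $|\langle A_{\mathbf k},u-v\rangle|\le\eta$, a relative error of at most $n^{-3}$. Hence, once all its count vectors have been examined, $F_t$ has positive factors on $W_V$, and
$$3/4\le F_t(v)/F_t(u)\le4/3.\tag{10}$$

Let $I_t(V)$ be the mean of $F_t$ over $W_V$, and let $I_t^a(V)$ be its value if $X_t=a$. Define
$$q_t(a)=I_t^a(V_t)/I_{t-1}(V_t).$$
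This is a probability law, because $\sum_aL_{\mathbf k+e_a}=L_{\mathbf k}$.

*Step 3: the cost of one dimension.* Suppose that $V'$ is obtained by adjoining one vector to $V$ at time $t$. The body $W_{V'}$ projects onto $W_V$, and the length of its fibres is a concave function. Comparison with a cone shows that the maximum of this function is at most $\dim W_V+1\le B$ times its mean. Together with (10), this gives $I_{t-1}(V')\le2B\,I_{t-1}(V)$. Put $d=\dim V_n$. Telescoping yields
$$\prod_tq_t(x_t)\ge(2B)^{-d}I_n(V_n).$$

For $v\in W_{V_n}$, the set $(1-1/n)v+W_{V_n}/n$ has relative volume at least $n^{-d}$. On it, $F_n\ge F_n(v)/4$. By (9) and (10),
$$\ln\frac{Q_{\mathbf p}(x_1^n)}{\prod_tq_t(x_t)}\le C\big(d+\mathcal E_n(\mathbf p)\big)\ln n.\tag{11}$$

*Step 4: the dimension is small.* Let the sample come from $P=P_\sigma$. Apply the method of types to the first $N$ letters emitted from the $i$-th distinct state visited, for all $i,N\le n$. If fewer letters are emitted, extend them by independent draws. With probability at least $1-n^{-2}$, every nonzero count vector $\mathbf k=N_t(s,\cdot)$ satisfies $|\mathbf k|D(\mathbf k/|\mathbf k|\,\|\,P(\cdot|s))\le C\ln n$. Work on this event. Adding one letter changes an empirical law by at most $2/(|\mathbf k|+1)$ in $H^2$. So every vector examined at $s$ satisfies
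$$|\mathbf k|\,H^2(\mathbf k/|\mathbf k|,p)\le C\ln n\tag{12}$$
with $p=P(\cdot|s)$.

Let $\mathcal C$ consist of the centres of a minimal $2^{-J}$-cover of the rows, together with the rows of the states with $N_n(s)>4^J$. Then $|\mathcal C|\le\mathcal E_n(\mathbf p)$, and every examined vector satisfies (12) for some $p\in\mathcal C$. Group the examined vectors by such a $p$ and by the power of two $N$ with $N\le|\mathbf k|<2N$. There are at most $C\mathcal E_n(\mathbf p)\ln n$ groups.

Fix a group and let $\mathcal G_0=\{q\in\mathcal G:NH^2(p,q)\le C'\ln n\}$. For $C'$ large, $A_{\mathbf k}\le\eta^3$ outside $\mathcal G_0$. The elementary inequality
$$x\ln x-x+1\le(2+\ln_+x)(\sqrt x-1)^2$$
gives $D(\cdot\|q)\le CH^2(\cdot,q)\ln n$ for $q\in\mathcal G$. On $\mathcal G_0$, therefore, $-\ln A_{\mathbf k}$ takes values in $[0,C\ln^2n]$. It is also an affine function of the $m$ variables $\ln q(a)$.

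By Taylor's formula for the exponential, $A_{\mathbf k}$ is within $\eta^3$ on $\mathcal G_0$ of a polynomial of degree at most $C\ln^2n$ in these variables. Such polynomials, extended by zero, form a space of dimension at most $C\ln^{2m}n$. Summing over the groups, $\mathbf 1$ and all the examined $A_{\mathbf k}$ lie within $\eta^3$, in the maximum norm, of one space of dimension
$$d_0\le C\mathcal E_n(\mathbf p)(\ln n)^{2m+1}.$$

Consider the matrix whose $d$ columns are $\mathbf 1$ and the adjoined vectors. By Gram–Schmidt, the product of its singular values is at least $\eta^d$. Each singular value is at most $B$, and all but $d_0$ of them are at most $B\eta^3$. If $d>d_0$, then $\eta^d\le B^d\eta^{3(d-d_0)}$. Since $B\le1/\eta$, we obtain $d\le3d_0$. Substituting in (11) gives the required bound on this event.

*Step 5: computation.* Each integrand is a product of positive linear forms. It is log-concave, and its logarithm has oscillation at most $Cn\ln n$. Membership in $W_V$ is a linear program of polynomial size. Within its affine hull, $W_V$ lies between the balls of radii $1/(2B)$ and $1$ around $\mathbf 1/B$.

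At each time, compute the $m$ integrals to relative error $1/n$, each with failure probability $n^{-4}$. Normalize them, and mix with the uniform law with weight $1/n$, to obtain $\hat q_t$. If no computation fails, then $\hat q_t\ge(1-3/n)q_t$, which adds $O(1)$ to (11). The exceptional events of this step and Step 4 have probability $O(n^{-2})$, and always $\ln(Q_{\mathbf p}/\hat Q)\le n\ln(nm)$. Taking expectations completes the proof. $\square$

**Remark 1.** The proofs of Corollary 1-ii and Corollary 2 use only the bound in Corollary 1-i, for each initial state. They therefore apply to the estimator of Theorem 3, with $\mathcal E_n(\mathbf p)$ multiplied by $(\ln n)^{2m+2}$.

## 3. Application

We now measure the procedures of [2] against the same oracle. Only one feature of them is needed.

**Definition 5.** An estimator is *partition-based* if, whenever $S_t$ has been visited before,
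$$\hat q_t(a)=\frac{N_{t-1}(\Gamma,a)+b}{N_{t-1}(\Gamma)+mb}.$$
Here $b\in[0,1]$, and $\Gamma$ is the part containing $S_t$ in a data-dependent partition that keeps together all visited states with the same empirical law.

The choice $b=0$ gives the estimates used in [2]. Allowing $b>0$ shows that the loss proved below is not caused by estimated probabilities equal to zero.

**Proposition 4.** *For any $\alpha$, $\gamma$ and $w_n$, every maximizer of (1) keeps together visited states with the same empirical law. So does the algorithm that starts from singletons and joins a pair with smallest $\delta_{\mathcal P}$ while that value is below 1.*

**Proof.** Two visited parts have $\delta_{\mathcal P}=0$ exactly when their pooled laws agree. The algorithm performs all such merges first.

In a maximizer, different visited parts have different pooled laws, since otherwise joining them would increase (1). Suppose that $s\in\Gamma$ and $s'\in\Gamma'$ have the same empirical law $p$, while their parts have laws $q\ne q'$. We may assume $D(p\|q')\le D(p\|q)$, which forces $p\ne q$. Moving $s$ to $\Gamma'$ does not decrease the likelihood at the old laws. Refitting $\Gamma\setminus\{s\}$ then increases it strictly, a contradiction. $\square$

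**Theorem 4.** *There are two laws $q^+,q^-\in\Sigma$ with the following property. For all sufficiently large $o$ and all $n\ge M$, every partition-based estimator satisfies*
$$\mathrm{Reg}_n(\hat Q,\mathbf p)\ge cM$$
*for some list with rows in $\{q^+,q^-\}$. On all such lists, $\mathrm{Reg}_n(Q^*,\mathbf p)\le C\ln n$.*

**Proof.** The last claim is Corollary 1-i. Choose $v\in\mathbb R^\Delta$ with $\sum_av_a=0$ and $0<|v_a|\le\epsilon_0$. Put $q^\pm(a)=(1\pm v_a)/m$, and let $\mu$ give mass $1/2$ to each of these laws. Then $\mu$ is centred. By convexity and the chain rule,
$$\mathbb E_{\mathbf p\sim\mu^M}\mathrm{Reg}_n(\hat Q,\mathbf p)\ge D(Q_\mu\|\hat Q)=\sum_{t\le n}\mathbb E\,D\big(Q_\mu(\cdot|X_1^{t-1})\,\|\,\hat q_t\big).\tag{13}$$

At the second visit to a state that first emitted $a$, the conditional law in (13) is $a'\mapsto(1+v_av_{a'})/m$. It is positive and nonuniform. Hence, for some $\eta_0>0$, it has $\ell^1$ distance at least $\eta_0$ from every law that is uniform on a subset of $\Delta$. We show that, at many second visits, $\hat q_t$ is close to such a law.

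Let $\zeta$ and then $\nu$ be small positive constants, and put $n_0=\lfloor\nu M\rfloor$. Let $Y$ count the times $t\le n_0$ at which $S_t$ has been visited before. For $t'<t$ and $t>o$, the event $S_{t'}=S_t$ has probability at most $\kappa^o$. If the kernel is spread, $t'>\tau$ and $t-t'\ge\tau$, Proposition 3 improves this to $C/M$. So, for a spread kernel and large $o$,
$$\mathbb E(Y\mid P)\le\tau+2n_0\tau\kappa^o+Cn_0^2/M\le C\nu n_0.$$
The expected number of times $t\le n_0$ with $S_t\notin\Omega^+$ is at most $0.03n_0$. Also, under $Q_\mu$, the letters emitted at first visits are independent and uniform.

By Markov's inequality and the law of large numbers, for $\nu$ small and $o$ large, the following hold together with probability at least $1/2$:

- the kernel is spread, and $Y\le\zeta n_0$;
- at most $0.3n_0$ of the first $n_0$ times are spent outside $\Omega^+$;
- by time $n_0$, each letter has been emitted at no fewer than $(1/m-2\zeta)n_0$ first visits.

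Condition on a kernel and on $X_1^{n_0}$ with these properties, and let $n_0<t\le(1+\zeta)n_0$. For each letter $a$, at least $(1/m-4\zeta)n_0$ states have been visited exactly once before $t$ and emitted $a$. Each of these $m$ groups lies within one part. Together they account for all but $C\zeta n_0$ transitions.

If $t$ is a second visit, the part of $S_t$ contains at least one group. Thus $\hat q_t$ is within $C\zeta+O(1/n_0)$ of a law that is uniform on a subset. For $\zeta$ small, Pinsker's inequality shows that the relative entropy in (13) is at least $\eta_0^2/8$ at this time.

It remains to count the second visits. At least $n_0/2$ states $s\in\Omega^+$ have been visited exactly once by time $n_0$. For each, let $N'$ count its visits in the set of times $I=(n_0+\tau,(1+\zeta)n_0]$, and put $\lambda=|I|\pi(s)\ge c$. We have
$$\sum_{j<\tau}P^j(s,s)\le\sum_{j<\tau}\kappa^{\min(j,o)}\le C.$$
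Together with Proposition 3-i, this gives $\mathbb EN'\ge\lambda/2$ and $\mathbb E(N')^2\le C(\lambda+\lambda^2)$. Hence $\Pr(N'>0)\ge c$. The expected number of second visits in $(n_0,(1+\zeta)n_0]$ is therefore at least $cM$. This interval lies in $[1,n]$ and all terms of (13) are nonnegative, so the theorem follows. $\square$

When $n=M$, the regret of the EDC is thus linear in $n$ for some list with at most two distinct rows, while that of $Q^*$ is logarithmic. Choosing the penalty from the data does not help.

**Remark 2.** The exponent $\beta$ also limits how fast the number of parts can grow as the penalty is relaxed, the effect observed in [2]. Take $\gamma$ to be the identity and put $\lambda_n=(m-1)w_n/\alpha$. A partition of the visited states into $K$ parts, with all $\delta_{\mathcal P}\ge1$, satisfies
$$K\le C\big(1+(n/\lambda_n)^\beta\big).$$
To see this, round each pooled law $p$ to the point with coordinates $\lceil2^J\sqrt{p(a)}\rceil+1$. There are at most $C2^{J(m-1)}$ such points. By the computations in (7) and (8), the relative entropy from $p$ to its rounded law is at most $C4^{-J}$. For large $K$, choose $2^J$ of order $K^{1/(m-1)}$ so that there are fewer than $K/2$ points. At least $K/2$ parts have at most $2n/K$ visits, so two of them share a point. Joining these two lowers $\ell_n$ by at most $CnK^{-1/\beta}$, and this loss is at least $\lambda_n$.

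## 4. Conclusions

Theorem 1 gives one estimator that comes within $C\mathcal E_n(\mathbf p)$ of an oracle who knows all the transition laws and their multiplicities. The inequality holds for every sample, and its constant does not depend on the order. Theorem 2 and Corollary 3 show that the resulting rate $n^{(m-1)/(m+1)}$ is exact up to constants in the worst case over the order. Theorem 3 attains the risk bound in randomized polynomial time, for a fixed alphabet, at the cost of a power of $\ln n$.

Theorem 4 bears on the choice among the penalties compared in [2]. For long memories, no penalty brings the cumulative risk of the EDC uniformly this close to the oracle's, even for chains with two parts. The loss we exhibit arises at states with few observations, which a selected partition must assign to a single part.

These results have limits. The oracle is optimal on average over assignments, and nearly optimal for most of them, so a method that exploits a special structure, such as a small context tree, can do better on chains with that structure. The constants and the running time have not been optimized, and we report no numerical study. We do not know whether the sharp bound of Theorem 1 can be attained in polynomial time.
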